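# Optimal rates and the critical growth of rewards in the adaptive control of discounted Markov decision processes

Claude

*Autonomous unpublished manuscript*

We consider denumerable state Markov decision processes with discount factor $\beta$ and finite action sets of size at most $K\le\infty$. The transition law is an $s$-smooth function of an unknown parameter in $[0,1]^d$, in total variation and uniformly over states and actions. The reward is a known, possibly unbounded function of the transition. Its $L^q$ norm at stage $n$, $q>1$, is $O(n^\gamma)$ however actions and parameter values are chosen. No identifiability, recurrence or uniform tail condition is imposed. We construct a finite-state adaptive policy whose losses in the sense of Schäl, summed over $N$ stages, are $O(N^{\gamma+\rho}\log^3N)$, where

$$\rho=\max\Big\{\frac{d+s}{(1+\lambda)d+2s},\ \frac{d+s/q}{(1+\lambda)d+s},\ \frac1q\Big\},\qquad \lambda=\min\Big\{1,\frac{\log(1/\beta)}{\log K}\Big\}.$$

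For all values of these constants there is a model in which every policy has loss exponent at least $\gamma+\rho$ at almost every parameter value. Thus $1-\rho$ is the critical growth exponent of the rewards for asymptotic discount optimality in the Cesàro sense.

## 1. Introduction and summary

This paper concerns the cost of not knowing the parameter of a denumerable state, discounted Markov decision process (MDP) with unbounded rewards. Cavazos-Cadena [7], extending Hernández-Lerma and Marcus [11], gave finite-state approximations of the optimal value of such a process, and an asymptotically optimal adaptive policy. His results require estimators which are consistent under every policy. The optimality of the policy also requires a tail condition, uniform over states and actions, which keeps the expected rewards bounded. We drop both hypotheses. We then ask how small the losses can be made, and how fast the rewards may grow before asymptotic optimality becomes impossible.

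Let $S$ be a denumerable state space. At $x\in S$ the set $A(x)$ of admissible actions is finite and non-empty, with at most $K$ elements, where $K\in\{2,3,\dots,\infty\}$. The parameter $\theta$ belongs to $\Theta:=[0,1]^d$. If action $a$ is taken at $x$, the next state is $y$ with probability $p(x,y,a,\theta)$, and the reward $r(x,a,y)$ is received. The functions $p$ and $r$ and the discount factor $\beta\in(0,1)$ are known, while $\theta$ is not. The expected reward depends on $\theta$ through $p$. An observed random reward with denumerably many values is covered by appending it to the next state.

We write $p_\theta(x,a)$ for the vector $p(x,\cdot,a,\theta)\in\ell^1(S)$, and $\|\cdot\|$ for the norm of $\ell^1(S)$. For a function $w$ of the transition, put

$$p_\theta w(x,a):=\sum_y p(x,y,a,\theta)\,w(x,a,y).$$

Policies may be randomized and may depend on the history. We also let them use private random numbers; conditioning on the history turns such a rule into an ordinary randomized policy. Let $X_n$ and $A_n$ be the state and the action at stage $n$, and set

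$$v_n(D,\theta)(x):=\sum_{t\ge n}\beta^{t-n}E_x^{D,\theta}r(X_t,A_t,X_{t+1}),\qquad v^*(\theta)(x):=\sup_D v_0(D,\theta)(x).$$

**DEFINITION 1.1.** The *loss* of a policy $D$ at stage $n$, and its *cumulative loss*, are

$$e_n(D,\theta,x):=E_x^{D,\theta}v^*(\theta)(X_n)-v_n(D,\theta)(x),\qquad \mathscr L_N(D,\theta,x):=\sum_{n<N}e_n(D,\theta,x).$$

The policy is *asymptotically discount optimal in the sense of Schäl* (ADOS) at $\theta$ if $e_n\to0$ for every $x$; see [20]. It is *Cesàro ADOS* at $\theta$ if $\mathscr L_N/N\to0$ for every $x$.

The losses are nonnegative, so the second property gives $e_n\to0$ along a set of stages of density one. For $u:S\to[0,\infty]$ define, as in [7],

$$Hu(x):=\sup_{a\in A(x),\ \theta\in\Theta}\ \sum_y p(x,y,a,\theta)\,u(y).$$

The following two assumptions are in force throughout. In them $s>0$, $q>1$ and $\gamma\ge0$ are known constants.

**ASSUMPTION 1.1** (smoothness). Let $j_0:=\lceil s\rceil-1$. Each map $\theta\mapsto p_\theta(x,a)\in\ell^1(S)$ has continuous partial derivatives up to order $j_0$, and those of order $j_0$ are Hölder continuous with exponent $s-j_0$. The norms of these derivatives and the Hölder constants are bounded uniformly in $(x,a)$.

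**ASSUMPTION 1.2** (growth). Let $R(x):=\sup_{a,\theta}p_\theta|r|^q(x,a)$. For each $x$ there is $c(x)<\infty$ such that

$$H^nR(x)\le c(x)(n+1)^{q\gamma},\qquad n=0,1,2,\dots$$

Bounded rewards satisfy Assumption 1.2 with $\gamma=0$ and any $q$. The process may be transient under every policy, and $\theta$ need not be identifiable. Our problems are the quantitative forms of those in [7]:

(A) to approximate $v^*(\theta)$ at the states visited, by a finite-state method;

(B) to find the least order of $\mathscr L_N$ that an adaptive policy can guarantee.

Put $\lambda:=\min\{1,\log(1/\beta)/\log K\}$, with $\lambda:=0$ if $K=\infty$, and

$$\rho_1:=\frac{d+s}{(1+\lambda)d+2s},\qquad \rho_2:=\frac{d+s/q}{(1+\lambda)d+s},\qquad \rho_3:=\frac1q,\qquad \rho:=\max\{\rho_1,\rho_2,\rho_3\}.$$

Theorem 4.1 gives a finite-state policy with $\mathscr L_N=O(N^{\gamma+\rho}\log^3N)$, uniformly in $\theta$, and the same bound for the cumulative error in problem (A). Theorem 4.2 gives a model in which every policy has loss exponent at least $\gamma+\rho$ at almost every $\theta$, although consistent estimators exist. Hence Cesàro ADOS policies always exist when $\gamma<1-\rho$, and may fail to exist when $\gamma>1-\rho$. The Cesàro mean cannot be removed for any $\gamma>0$ (Example 4.1).

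The exponent has three regimes:

| Order of the moment | Exponent $\rho$ |
|---|---|
| $q\ge 1/(1-\rho_1)$ | $\rho_1$ |
| $1+\lambda\le q\le 1/(1-\rho_1)$ | $\rho_2$ |
| $1<q\le 1+\lambda$ | $\rho_3$ |

For bounded rewards the optimal exponent is $\rho_1$. It equals the usual parametric value $1/2$ exactly when $\beta K\le1$. On the other hand, it never exceeds $1/(1+\lambda)$, however large the dimension.

Earlier work on unbounded rewards relies on learning the parameter or the disturbance law [7, 9, 20], or on stability, as in the average cost results of [2]. Thompson sampling is studied in [1] for a criterion close to $e_n$, under conditions which ensure that the parameter is learned. For bounded rewards, identifiability is known to be unnecessary in countable and in compact classes of models [14, 15]. Up to normalization and boundary terms, $\mathscr L_N$ is the expected discounted regret of [16]. That regret is of order $\sqrt N$, up to logarithms, for finite and for linearly parametrized models [10, 23]. General bounds for episodic problems with bounded rewards are given in [3, 8].

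Some special values of $\rho$ are familiar. For $\lambda=0$, $\rho_1$ is the exponent of smooth continuum-armed bandits [12, 17], and $\rho_3$ is that of heavy-tailed bandits [5]. The ratio $\log(1/\beta)/\log K$ occurs in planning with a simulator [6], where the change of regime is at $\beta^2K=1$. To our knowledge, the exponent $\rho$ for $0<\lambda<1$ and the critical growth $1-\rho$ have not been determined before.

Our policy uses the optimistic weights of Zhang [22] and Agarwal and Zhang [3], and the geometric episode lengths of Xu, Dong and Van Roy [21]. The Cauchy–Schwarz and trace arguments in Lemma 3.1 come from Russo and Van Roy [19]. The new step in the upper bound is to split the error by the depth at which a reward is earned and by its size, and to estimate each piece differently. The lower bound hides a good leaf in a tree, as in [13], and uses the change of measure of [4]. Its new feature is that a test of a leaf is paid for in full, while the benefit seen from the root is discounted.

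## 2. Preliminaries

The letter $C$ denotes finite constants, which may change from line to line. They may depend on the model and, in estimates along the process, on the initial state. They never depend on $\theta$, on the policy, or on the stage.

The operator $H$ is monotone, positively homogeneous and countably subadditive. By induction,

$$E_x\,u(X_n)\le H^nu(x) \tag{2.1}$$

for every policy, even if the parameter is changed at prescribed stages. Assumption 1.1 gives

$$\|p_\theta(x,a)-p_\tau(x,a)\|\le C|\theta-\tau|^{\min\{s,1\}}. \tag{2.2}$$

**DEFINITION 2.1.** Let

$$U:=\sum_{j\ge0}\beta^jH^jR,\qquad \bar U:=\big((1-\beta)^{1-q}U\big)^{1/q},$$

$$\varphi(x,a,\theta):=v^*(\theta)(x)-\sum_y p(x,y,a,\theta)\big[r(x,a,y)+\beta v^*(\theta)(y)\big],$$

$$G_N(D,\theta,x):=\sum_{n<N}E_x^{D,\theta}\varphi(X_n,A_n,\theta).$$

The sign of $\varphi$ is opposite to the one used in [7].

**LEMMA 2.1.**

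(i) *$R+\beta HU\le U$, and $H^nU(x)\le C(n+1)^{q\gamma}$.*

(ii) *$|v_0(D,\theta)|\le\bar U$ for every $D$ and $\theta$. This remains true if $r$ is replaced by a reward of smaller absolute value.*

(iii) *$\varphi\ge0$, and $e_n=\sum_{j\ge0}\beta^jE_x^{D,\theta}\varphi(X_{n+j},A_{n+j},\theta)$.*

(iv) *$G_N\le\mathscr L_N\le G_N/(1-\beta)+CN^\gamma$.*

*Proof.* Part (i) follows from subadditivity and Assumption 1.2. By Jensen's inequality and (2.1),

$$\Big(E_x\sum_n\beta^n|r(X_n,A_n,X_{n+1})|\Big)^q\le(1-\beta)^{1-q}U(x),$$

which gives (ii).

Let $H_\theta$ be the operator $H$ with $\theta$ held fixed, and let $R_\theta(x):=\max_a|p_\theta r(x,a)|$. Theorem 2.1 of [7] states that $v^*(\theta)$ satisfies the optimality equation whenever $\sum_n\beta^nH_\theta^nR_\theta$ is finite everywhere. This holds here because $R_\theta\le1+R$. Hence $\varphi\ge0$. By (i) and (ii), $E|v^*(\theta)(X_n)|$ and $E\varphi(X_n,A_n,\theta)$ are at most $C(n+1)^\gamma$. The series in (iii) therefore telescopes to $e_n$. Summing it over $n<N$ gives (iv). ■

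For $B>0$ let $r^B:=\max\{-B,\min\{r,B\}\}$. Let $V_\theta$ be the optimal value for the reward $r^B$, and put

$$W_\theta(x,a,y):=r^B(x,a,y)+\beta V_\theta(y),\qquad Q_\theta:=p_\theta W_\theta,\qquad \varphi^B(x,a,\theta):=V_\theta(x)-Q_\theta(x,a).$$

Then $V_\theta=\max_aQ_\theta$, and $|V_\theta|$ and $|W_\theta|$ are at most $B/(1-\beta)$.

**LEMMA 2.2.**

(i) *$|v^*(\theta)-V_\theta|\le B^{1-q}U$ and $|\varphi-\varphi^B|\le2B^{1-q}U$.*

(ii) *If $\|p_\theta(x,a)-p_\tau(x,a)\|\le\varepsilon$ for all $(x,a)$, then $|V_\theta-V_\tau|$ and $|Q_\theta-Q_\tau|$ are at most $B\varepsilon/(1-\beta)^2$.*

(iii) *Each number $Q_\theta(x,a)$ can be approximated to any prescribed accuracy from the data of finitely many states.*

*Proof.* (i) Since $|r-r^B|\le B^{1-q}|r|^q$, truncation changes the value of any policy by at most $B^{1-q}U$. The second inequality then follows from $R+\beta HU\le U$.

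(ii) Use $\sup|V_\theta-V_\tau|\le\sup|Q_\theta-Q_\tau|\le B\varepsilon/(1-\beta)+\beta\sup|V_\theta-V_\tau|$.

(iii) Restrict each transition law to a finite set of mass at least $1-\varepsilon$, and perform $k$ steps of value iteration from zero. Only finitely many states are reachable from $x$ in $k$ steps. The error is at most $\big(\beta^k+\varepsilon/(1-\beta)\big)B/(1-\beta)$. ■

## 3. The truncated optimistic sampling scheme

**DEFINITION 3.1.** Let $n\ge2$. The *scheme of order $n$* acts at the stages $n,\dots,2n-1$. Put

$$B:=n^{\gamma+1/q},\qquad \alpha:=\tfrac14(1-\beta)\,n^{-\gamma-\rho}.$$

Using (2.2), fix a set $T\subset\Theta$ with at most $n^C$ elements such that every $\theta\in\Theta$ has some $\theta^\circ\in T$ with

$$\sup_{x,a}\|p_\theta(x,a)-p_{\theta^\circ}(x,a)\|\le 1/(n^2B). \tag{3.1}$$

For $\sigma\in T$, fix a finite-state approximation $\tilde Q_\sigma$ with $|\tilde Q_\sigma-Q_\sigma|\le1/n$. Let $u_\sigma(x):=\max_a\tilde Q_\sigma(x,a)$, and let $f_\sigma(x)$ be a maximizing action.

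The stages are grouped into *episodes*. The first one starts at stage $n$. After each transition an independent coin ends the current episode with probability $1-\beta$. Let $Y_k$ be the initial state of episode $k$, and let $\mu_1$ be the uniform distribution on $T$.

At the start of episode $k$, draw $\tau_k$ from $\mu_k$, and use the stationary policy $f_{\tau_k}$ throughout the episode. If $(x,a,y)$ is the **last** transition of the episode, set

$$\mu_{k+1}(\sigma)\ \propto\ \mu_k(\sigma)\,e^{\alpha u_\sigma(Y_k)}\sqrt{p(x,y,a,\sigma)}. \tag{3.2}$$

If the right-hand side vanishes identically, take $\mu_{k+1}$ uniform.

The *value estimate* $\hat v_t$ is the mean of $u_\sigma(X_t)$ under the distribution on $T$ that would be used if an episode started at stage $t$.

**REMARK 3.1.** The functions $\tilde Q_\sigma$ are evaluated only at the states visited. Thus each action and each estimate is obtained from the data of finitely many states.

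The next lemma compares the error of a sampled model along its own policy with the error of an independently sampled model along the same policy. Fix $\theta^\circ\in\Theta$, a distribution $\mu$ on a finite set $T\subset\Theta$, and stationary policies $f_\tau$, $\tau\in T$. Write $E_z^\tau$ for expectation under $f_\tau$ and $\theta^\circ$, starting at $z$. Put

$$\Lambda_\sigma(x,a):=1-\sum_y\sqrt{p(x,y,a,\sigma)\,p(x,y,a,\theta^\circ)},\qquad I_h(\mu,z):=\sum_{\tau,\sigma}\mu(\tau)\mu(\sigma)\,E_z^\tau\Lambda_\sigma(X_h,A_h).$$

**LEMMA 3.1.** *Let $\Gamma$ be a set of transitions, and let $\pi:S\to[0,\infty)$ satisfy $p_\sigma\mathbf 1_\Gamma(x,a)\le\pi(x)$ for all $\sigma\in\Theta$ and all $(x,a)$. Let $|w_\tau|\le\mathbf 1_\Gamma$ for $\tau\in T$. Put $\pi_h:=H^h\pi(z)$, $I_h:=I_h(\mu,z)$ and*

$$\eta_h:=\sum_\tau\mu(\tau)\,\big|E_z^\tau\big[(p_\tau-p_{\theta^\circ})w_\tau(X_h,A_h)\big]\big|.$$

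*Then, whenever $\pi_h$ is finite,*

(i) $\eta_h\le2\pi_h$;

(ii) $\eta_h\le\sqrt{8K^{h+1}\pi_hI_h}$ *if $K<\infty$;*

(iii) $\eta_h\le C\big(m^{-s/d}+\sqrt{m\,\pi_hI_h}\big)$ *for every real $m\ge1$, where $C$ depends only on the constants in Assumption 1.1.*

*Proof.* Part (i) follows from (2.1). For the other parts, factor $p_\sigma-p_{\theta^\circ}$ as $(\sqrt{p_\sigma}-\sqrt{p_{\theta^\circ}})(\sqrt{p_\sigma}+\sqrt{p_{\theta^\circ}})$ and apply the Cauchy–Schwarz inequality on $\Gamma$. This gives

$$|(p_\sigma-p_{\theta^\circ})w_\tau(x,a)|\le\sqrt{8\pi(x)\Lambda_\sigma(x,a)}. \tag{3.3}$$

(ii) For a path $\kappa=(x_0,a_0,\dots,x_h,a_h)$ with $x_0=z$, let $P(\kappa):=\prod_{i<h}p(x_i,x_{i+1},a_i,\theta^\circ)$. Let $c(\kappa)$ be the $\mu$-measure of the set of $\tau$ such that $f_\tau(x_i)=a_i$ for all $i\le h$. We use (3.3) and then the Cauchy–Schwarz inequality, first in $\tau$ and then in $\kappa$:

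$$\eta_h\le\sum_\kappa P(\kappa)\Big(8\pi(x_h)\,c(\kappa)\sum_\sigma\mu(\sigma)\Lambda_\sigma(x_h,a_h)\Big)^{1/2}\le\Big(8\sum_\kappa P(\kappa)\pi(x_h)\Big)^{1/2}I_h^{1/2}.$$

Each of the $h+1$ sums over an action is at most $K$ times the corresponding maximum. Hence $\sum_\kappa P(\kappa)\pi(x_h)\le K^{h+1}\pi_h$.

(iii) Let $b(\tau,\sigma):=E_z^\tau[(p_\sigma-p_{\theta^\circ})w_\tau(X_h,A_h)]$. By (3.3),

$$\sum_{\tau,\sigma}\mu(\tau)\mu(\sigma)b(\tau,\sigma)^2\le8\pi_hI_h. \tag{3.4}$$

Partition $\Theta$ into $M^d$ cubes of side $1/M$, where $M:=\lceil m^{1/d}\rceil$, and let $\mathcal C$ be one of them. By Taylor's formula, on $\mathcal C$ the function $b(\tau,\cdot)$ is within $CM^{-s}$ of a polynomial $\tilde b(\tau,\cdot)$ of degree at most $j_0$. Consider the matrix with entries

$$\operatorname{sign}b(\tau,\tau)\,\sqrt{\mu(\tau)}\ \tilde b(\tau,\sigma)\sqrt{\mu(\sigma)},\qquad \tau,\sigma\in T\cap\mathcal C.$$

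Its rank is at most $k_0:=\binom{d+j_0}{d}$, so its trace is at most $\sqrt{k_0}$ times its Frobenius norm. Replacing $\tilde b$ by $b$ on both sides, we obtain

$$\sum_{\tau\in\mathcal C}\mu(\tau)|b(\tau,\tau)|\le CM^{-s}\mu(\mathcal C)+\Big(k_0\sum_{\tau,\sigma\in\mathcal C}\mu(\tau)\mu(\sigma)b(\tau,\sigma)^2\Big)^{1/2}.$$

Now sum over the cubes, and use the Cauchy–Schwarz inequality, (3.4) and $M^d\le2^dm$. ■

**THEOREM 3.1.** *Suppose that an arbitrary policy is followed before stage $n$, and the scheme of order $n$ from then on. Then, for every $\theta\in\Theta$,*

$$\sum_{t=n}^{2n-1}E_x^\theta\Big[\varphi(X_t,A_t,\theta)+|\hat v_t-v^*(\theta)(X_t)|\Big]\le C\,n^{\gamma+\rho}\log^3n.$$

*Proof.* Choose $\theta^\circ\in T$ as in (3.1). Steps 1–3 concern an auxiliary process, in which the parameter is $\theta$ before stage $n$ and $\theta^\circ$ afterwards, and the scheme runs forever.

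Let $\mathcal F_k$ describe the past at the start of episode $k$, before $\tau_k$ is drawn. Let $\chi_k$ be the indicator that this episode starts before stage $2n$; it is $\mathcal F_k$-measurable. For random variables $Z_k$, write $\langle Z_k\rangle:=E\sum_k\chi_kZ_k$. The counted episodes start at distinct stages between $n$ and $2n-1$. Therefore (2.1) and Lemma 2.1 (i) give

$$\langle1\rangle\le n,\qquad \langle H^hU(Y_k)\rangle\le C\,n^{1+q\gamma}(1+h/n)^{q\gamma}. \tag{3.5}$$

Define

$$\mathcal E(\tau,z):=\sum_{h\ge0}\beta^h\big|E_z^\tau\big[(p_\tau-p_{\theta^\circ})W_\tau(X_h,A_h)\big]\big|,\qquad \bar{\mathcal E}:=\Big\langle\sum_\tau\mu_k(\tau)\mathcal E(\tau,Y_k)\Big\rangle,$$

$$\mathcal O:=\Big\langle\sum_\tau\mu_k(\tau)(u_{\theta^\circ}-u_\tau)(Y_k)\Big\rangle,\qquad \bar I_h:=\langle I_h(\mu_k,Y_k)\rangle,\qquad \bar I:=\sum_h\beta^h\bar I_h.$$

**Step 1: reduction to $\mathcal O$ and $\bar{\mathcal E}$.** Let $V^\tau$ be the value of $f_\tau$ for the reward $r^B$ and the parameter $\theta^\circ$. An episode contains more than $h$ transitions with probability $\beta^h$. Hence, given $Y_k=z$ and $\tau_k=\tau$, the expected sum of $\varphi^B(\cdot,\cdot,\theta^\circ)$ over the episode is

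$$\sum_h\beta^hE_z^\tau\varphi^B(X_h,A_h,\theta^\circ)=V_{\theta^\circ}(z)-V^\tau(z).$$

We have $V_\tau(x)\le p_\tau W_\tau(x,f_\tau(x))+2/n$. Telescoping therefore gives

$$V_\tau(z)-V^\tau(z)=\sum_h\beta^hE_z^\tau\big[V_\tau(X_h)-p_{\theta^\circ}W_\tau(X_h,A_h)\big]\le\mathcal E(\tau,z)+C/n.$$

Since $V^\tau\le V_{\theta^\circ}$, the same bound holds for the positive part of $V_\tau(z)-V_{\theta^\circ}(z)$. It follows that $V_{\theta^\circ}(z)-V^\tau(z)$ and $|V_{\theta^\circ}(z)-u_\tau(z)|$ are both at most

$$(u_{\theta^\circ}-u_\tau)(z)+2\mathcal E(\tau,z)+C/n.$$

Put

$$\Xi:=\sum_{t=n}^{2n-1}\Big[(1-\beta)|\hat v_t-V_{\theta^\circ}(X_t)|+\varphi^B(X_t,A_t,\theta^\circ)\Big].$$

The counted episodes cover these stages, and $\varphi^B\ge0$. Moreover, for $t>n$ the event that an episode starts at $t$ has probability $1-\beta$ and is independent of $(X_t,\hat v_t)$. We conclude that

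$$E\,\Xi\le2(\mathcal O+2\bar{\mathcal E})+C. \tag{3.6}$$

**Step 2: the weights.** Almost surely $\mu_k(\theta^\circ)>0$ for all $k$. Let $Z_k:=1/\mu_k(\theta^\circ)$, so that $Z_k\ge1$ and $Z_1=|T|$. Let $\Delta_\sigma:=(u_\sigma-u_{\theta^\circ})(Y_k)$. Since $\rho\ge1/q$, we have $|\alpha\Delta_\sigma|\le1$.

The last transition of an episode is the one at depth $h$ with probability $(1-\beta)\beta^h$. By (3.2),

$$E\Big[\frac{Z_{k+1}}{Z_k}\,\Big|\,\mathcal F_k\Big]=\sum_\sigma\mu_k(\sigma)e^{\alpha\Delta_\sigma}\Big(1-(1-\beta)\sum_{h,\tau}\beta^h\mu_k(\tau)E_{Y_k}^\tau\Lambda_\sigma(X_h,A_h)\Big).$$

For $|t|\le1$ we have $1/3\le e^t\le1+t+t^2$. Together with Jensen's inequality and $\log(1+t)\le t$, this gives

$$E[\log Z_{k+1}-\log Z_k\mid\mathcal F_k]\le\sum_\sigma\mu_k(\sigma)(\alpha\Delta_\sigma+\alpha^2\Delta_\sigma^2)-\frac{1-\beta}{3}\sum_h\beta^hI_h(\mu_k,Y_k).$$

Multiply by $\chi_k$, sum over $k$ and take expectations. The left-hand side telescopes and is at least $-\log|T|$. Hence

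$$\alpha\mathcal O+\frac{1-\beta}3\bar I\le\log|T|+\alpha^2\Big\langle\max_\sigma\Delta_\sigma^2\Big\rangle.$$

By Lemma 2.1 (ii), $|\Delta_\sigma|\le2\zeta+2/n$, where $\zeta:=\min\{\bar U(Y_k),B/(1-\beta)\}$. Considering the cases $\zeta\le n^\gamma$ and $\zeta>n^\gamma$, we see that

$$\zeta^2\le n^{2\gamma}+C\,U(Y_k)\max\{n^{\gamma(2-q)},B^{2-q}\}.$$

By (3.5), $\langle\max_\sigma\Delta_\sigma^2\rangle\le Cn^{2\gamma+\max\{1,2/q\}}$. This is at most $Cn^{2\gamma+2\rho}$, because $\rho_1\ge1/2$ and $\rho_3=1/q$. Therefore

$$\mathcal O\le n^{\gamma+\rho}\big(C\log n-\bar I\big). \tag{3.7}$$

**Step 3: splitting by size and by depth.** All the $|W_\tau|$ are bounded by

$$W(x,a,y):=\min\{|r(x,a,y)|+\beta\bar U(y),\ B/(1-\beta)\}.$$

Lemma 2.1 (i) gives $p_\sigma W^q(x,a)\le CU(x)$ for every $\sigma\in\Theta$.

Let $J:=\lceil\log n\rceil$ and $b_i:=n^{\gamma+i/(qJ)}$ for $0\le i\le J$. Thus $b_i/b_{i-1}\le e$ and $b_J=B$. Partition the transitions into the layers

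$$\Gamma_0:=\{W\le b_0\},\qquad \Gamma_i:=\{b_{i-1}<W\le b_i\}\quad(0<i<J),\qquad \Gamma_J:=\{W>b_{J-1}\}.$$

Fix $i$ and write $\omega:=i/J\in[0,1]$. By Markov's inequality, Lemma 3.1 applies with

$$\Gamma=\Gamma_i,\qquad w_\tau=(1-\beta)W_\tau\mathbf 1_{\Gamma_i}/b_i,\qquad \pi=Cn^{-\omega}(1+n^{-q\gamma}U).$$

Apply it with $\mu=\mu_k$ and $z=Y_k$, and let $\bar\eta_h:=\langle\eta_h\rangle$. By (3.5),

$$\langle\pi_h\rangle\le P_h:=Cn^{1-\omega}(1+h/n)^{q\gamma}.$$

The Cauchy–Schwarz inequality for $\langle\cdot\rangle$ now gives

$$\bar\eta_h\le2P_h,\qquad \bar\eta_h\le C\sqrt{K^hP_h\bar I_h}\quad(K<\infty),\qquad \bar\eta_h\le C\Big(nm^{-s/d}+\sqrt{mP_h\bar I_h}\Big). \tag{3.8}$$

Let $1\le m\le n$. Let $h_0$ be the least integer with $K^{h_0}\ge m$, and let $h_0:=0$ if $K=\infty$. Then $h_0\le C\log n$. For finite $K$ we have $\beta\le K^{-\lambda}$. So in all cases

$$(\beta K)^h\le m^{1-\lambda}\quad(h<h_0),\qquad \beta^{h_0}\le m^{-\lambda},\qquad \sum_{h\ge h_0}\beta^hP_h\le Cm^{-\lambda}n^{1-\omega}.$$

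Write $\Psi:=\sqrt{m^{1-\lambda}n^{1-\omega}}$. The second bound in (3.8), with the Cauchy–Schwarz inequality in $h$, gives

$$\sum_{h<h_0}\beta^h\bar\eta_h\le C\,\Psi\sqrt{\bar I\log n}.$$

The third and the first bound give, respectively,

$$\sum_{h\ge h_0}\beta^h\bar\eta_h\le C\big(nm^{-\lambda-s/d}+\Psi\sqrt{\bar I}\big),\qquad \sum_{h\ge h_0}\beta^h\bar\eta_h\le Cm^{-\lambda}n^{1-\omega}. \tag{3.9}$$

Put $\omega_*:=s/((1+\lambda)d+s)$, and choose $m=n^{\nu(\omega)}$, where

$$\nu(\omega):=\frac{d(1+\omega)}{(1+\lambda)d+2s}\quad(\omega\le\omega_*),\qquad \nu(\omega):=\frac{1-\omega}{1+\lambda}\quad(\omega\ge\omega_*).$$

The two formulas agree at $\omega_*$, and $0\le\nu\le1$. For $\omega\le\omega_*$ this choice makes $nm^{-\lambda-s/d}=\Psi$, and we use the first inequality in (3.9). For $\omega\ge\omega_*$ it makes $m^{-\lambda}n^{1-\omega}=\Psi$, and we use the second.

In both cases the contribution of $\Gamma_i$ to $\bar{\mathcal E}$ is at most

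$$\frac{b_i}{1-\beta}\sum_h\beta^h\bar\eta_h\le C\,n^{\gamma+\Phi(\omega)}\Big(1+\sqrt{\bar I\log n}\Big),\qquad \Phi(\omega):=\frac\omega q+\frac{1-\omega+(1-\lambda)\nu(\omega)}2.$$

The function $\Phi$ is affine on $[0,\omega_*]$ and on $[\omega_*,1]$, and

$$\Phi(0)=\rho_1,\qquad \Phi(\omega_*)=\rho_2,\qquad \Phi(1)=\rho_3.$$

Thus $\Phi\le\rho$. Summing over the $J+1$ layers,

$$\bar{\mathcal E}\le C\,n^{\gamma+\rho}\log n\,\Big(1+\sqrt{\bar I\log n}\Big).$$

Combine this with (3.6) and (3.7). Since $C\sqrt{\bar I}\,\log^{3/2}n-\bar I\le\frac14C^2\log^3n$, we obtain

$$E\,\Xi\le C\,n^{\gamma+\rho}\log^3n.$$

**Step 4: return to the true process.** By (3.1), the true and the auxiliary process can be coupled so that they agree up to stage $2n$ with probability at least $1-1/(nB)$. Since $0\le\Xi\le CnB$, the last bound also holds for the true process.

By Lemma 2.2 (ii), replacing $\theta^\circ$ by $\theta$ in $\Xi$ changes it by at most $C/n$. By Lemma 2.2 (i), removing the truncation changes its expectation by at most

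$$3B^{1-q}\sum_{t=n}^{2n-1}H^tU(x)\le CB^{1-q}n^{1+q\gamma}=Cn^{\gamma+1/q}\le Cn^{\gamma+\rho}.$$

This completes the proof. ■

## 4. Solution to problems (A) and (B)

**DEFINITION 4.1.** The policy $\hat D$ acts arbitrarily at stages $0$ and $1$, where we set $\hat v_0=\hat v_1:=0$. It then runs the schemes of orders $2,4,8,\dots$ in succession.

**THEOREM 4.1.** *Under Assumptions 1.1 and 1.2, for each $x\in S$ there is a constant $C$ such that, for all $N\ge2$ and all $\theta\in\Theta$,*

(i) $\mathscr L_N(\hat D,\theta,x)\le CN^{\gamma+\rho}\log^3N$;

(ii) $\sum_{n<N}E_x^{\hat D,\theta}|\hat v_n-v^*(\theta)(X_n)|\le CN^{\gamma+\rho}\log^3N$.

*Proof.* Sum the bound of Theorem 3.1 over the orders $2^i\le N$, and use Lemma 2.1 (iv). ■

The exponent in (i) cannot be lowered, even if we ask for a better rate only on a set of parameters of positive measure.

**THEOREM 4.2.** *Let $d,s,\beta,K,q,\gamma$ be given. There exist a model satisfying Assumptions 1.1 and 1.2, and a state $x$, such that for every policy $D$,*

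$$\limsup_{N\to\infty}\frac{\log\mathscr L_N(D,\theta,x)}{\log N}\ge\gamma+\rho\qquad\text{for Lebesgue almost every }\theta\in\Theta.$$

*The model has a sequence of estimators of $\theta$ which is strongly consistent under every policy. If $\gamma=0$ and $\rho=\rho_1$, its rewards can be taken bounded.*

*Proof.* **Step 1: the model.** A state consists of a clock, which advances by one at each stage, a position in a tree, and a *mark*. The mark has no effect on later transitions or rewards. The state $x$ has clock $0$. Time is divided into blocks, and block $k$ starts at clock $n_k$, with $n_1=0$.

Let $K_0:=K$ if $K<\infty$, and $K_0:=2$ otherwise. Block $k$ is specified by an integer $\ell\ge k$, a power $M\ge K_0$ of $K_0$, and numbers $\pi\in(0,1]$ and $\delta\in(0,1/8]$ with

$$\pi\delta\le(\ell M)^{-s}. \tag{4.1}$$

These quantities depend on $k$ and are chosen below. Let $m:=M^d$, and take a tree of depth $h$ with $m$ leaves. It is the complete $K$-ary tree if $K<\infty$, and it has depth $h=1$ if $K=\infty$. Put

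$$t:=\Big\lfloor\frac m{64\pi\delta^2}\Big\rfloor,\qquad J:=\lceil t\beta^{-h}\rceil,\qquad L:=(h+1)J,\qquad n_{k+1}:=n_k+1+2L.$$

Divide $\Theta$ into *large* cubes of side $1/\ell$. Divide each large cube into $m$ *small* cubes, labelled by the leaves. The *core* of a small cube is the concentric cube of half its side.

Fix a $C^\infty$ function $\psi$ with values in $[0,1]$, which equals $1$ on $[1/4,3/4]^d$ and vanishes outside $[1/8,7/8]^d$. Let $\psi_i$ be the sum of the copies of $\psi$ rescaled to the small cubes with label $i$.

The block has three parts.

(a) One stage with a single action and no reward. The next mark is a vector of $d$ independent bits whose means are the coordinates of $\theta$.

(b) $L$ idle stages, with a single action, no reward and deterministic transitions.

(c) $J$ *rounds* of $h+1$ stages each. In a round the controller walks from the root to a leaf $i$ of its choice, with no reward. There it either *passes* or *tests*. A pass gives the mark $0$ and no reward. A test gives the mark $\xi=\pm1$ with probability $\frac\pi2\big(1\pm\delta(\psi_i(\theta)-\frac12)\big)$, and the mark $\xi=0$ with probability $1-\pi$. Its reward is $L^\gamma\pi^{-1/q}\xi$.

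By (4.1), the functions $\pi\delta\psi_i$ have bounded derivatives up to order $j_0$, and those of order $j_0$ have bounded Hölder constants. So Assumption 1.1 and (2.2) hold, with constants that do not depend on our choices. During the rounds the clock is at least $L$. Hence $R\le(\text{clock}+1)^{q\gamma}$ everywhere, and Assumption 1.2 holds. By the strong law of large numbers, the averages of the marks in (a) converge to $\theta$ under every policy.

Given $n_k$, we choose $\ell$ so large that

$$(n_k+1)\sup_{z,a}\|p_\theta(z,a)-p_\tau(z,a)\|\le1/8 \tag{4.2}$$

whenever $\theta$ and $\tau$ lie in the same large cube.

**Step 2: the loss in one block.** Let $\Delta:=L^\gamma\pi^{1-1/q}\delta/2$, and suppose that $\theta$ lies in a core with label $i$. A test has expected reward $\Delta$ at leaf $i$, and $-\Delta$ at every other leaf. The actions in a round do not affect the optimal value after that round. Therefore a test at a leaf other than $i$ has $\varphi=\Delta$, and a first move leading away from $i$ has $\varphi=\beta^h\Delta$.

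Let $\Omega_i$ be the event that one of the following occurs in block $k$:

- at least $t$ tests are made, and at least $t/2$ of the first $t$ are at leaves other than $i$;
- fewer than $t$ tests are made, and at least $J/2$ rounds begin with a move away from $i$.

On $\Omega_i$, the sum of $\varphi$ over the block is at least $\Delta t/2$.

Every trajectory belongs to at least $m/2$ of the events $\Omega_i$. Indeed, at most one leaf receives more than half of the first $t$ tests. Likewise, at most one first move is used in more than half of the rounds, and it leads to at most $m/2$ leaves.

Fix a policy, a large cube, and a point $\theta_0$ of that cube. Stop the history at the $t$-th test of block $k$, or at the end of the block if this comes first. Each $\Omega_i$ is determined by the stopped history.

Let $P_0$ be the law of the stopped history when the parameter is $\theta_0$ before the rounds of block $k$, and every $\psi_j$ is replaced by $0$ during these rounds. Define $P_i$ in the same way, except that $\psi_i$ is replaced by $1$.

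The relative entropy of one test at leaf $i$ under $P_0$, with respect to $P_i$, is at most $2\pi\delta^2$. The stopped history contains at most $t$ tests from block $k$. By the chain rule,

$$\frac1m\sum_i\operatorname{KL}(P_0\,\|\,P_i)\le\frac{2\pi\delta^2t}m\le\frac1{32}.$$

The inequalities of Pinsker and Jensen then give

$$\frac1m\sum_iP_i(\Omega_i)\ge\frac1m\sum_iP_0(\Omega_i)-\frac18\ge\frac38.$$

Now let $\theta_i$ be any point in the core with label $i$ of our large cube. During the rounds of block $k$, the true transition law at $\theta_i$ is the one used by $P_i$. Before these rounds there are at most $n_k+1$ random transitions. So (4.2) yields

$$\frac1m\sum_iP_x^{D,\theta_i}(\Omega_i)\ge\frac14. \tag{4.3}$$

Call the core with label $i$ *bad* if $P_x^{D,\theta}(\Omega_i)\ge1/8$ at all of its points. At least $m/8$ cores of the large cube are bad. Otherwise we could choose $\theta_i$ with $P_x^{D,\theta_i}(\Omega_i)<1/8$ in each of the remaining cores, contradicting (4.3).

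Let $\Theta_k$ be the union of all bad cores of block $k$. It fills at least the fraction $2^{-d-3}$ of every large cube, and

$$\mathscr L_{n_{k+1}}(D,\theta,x)\ge G_{n_{k+1}}(D,\theta,x)\ge\Delta t/16,\qquad\theta\in\Theta_k. \tag{4.4}$$

**Step 3: choice of $M$, $\pi$ and $\delta$.** Up to bounded factors,

$$\Delta t\asymp L^\gamma\,\frac{m\,\pi^{-1/q}}\delta,\qquad L\asymp(h+1)\,\beta^{-h}\,\frac m{\pi\delta^2}.$$

If $\lambda<1$, then $\beta^{-h}\asymp m^\lambda$ and $h\le C\log M$. If $\lambda=1$, then $\rho_1=1/2$ and $\rho_2$ lies between $1/2$ and $1/q$. Hence one of the following cases applies. In the table $n_k$ and $\ell$ are fixed, and factors logarithmic in $M$ are omitted.

| Case | Choice | Order of $L$ | Order of $\Delta t/L^\gamma$ |
|---|---|---|---|
| $\lambda<1,\ \rho=\rho_1$ | $\pi=1,\ \delta=(\ell M)^{-s},\ M\to\infty$ | $M^{(1+\lambda)d+2s}$ | $M^{d+s}$ |
| $\lambda<1,\ \rho=\rho_2$ | $\delta=1/8,\ \pi=(\ell M)^{-s},\ M\to\infty$ | $M^{(1+\lambda)d+s}$ | $M^{d+s/q}$ |
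| $\rho=1/q$ | $M=K_0,\ \delta=1/8,\ \pi\to0$ | $1/\pi$ | $\pi^{-1/q}$ |
| $\lambda=1,\ \rho=1/2$ | $M=K_0,\ \pi=1,\ \delta\to0$ | $1/\delta^2$ | $1/\delta$ |

In each case (4.1) eventually holds, $L\to\infty$, and $\log(\Delta t)/\log n_{k+1}\to\gamma+\rho$. We may therefore fix the data of block $k$, independently of the policy, so that

$$\Delta t/16\ge n_{k+1}^{\gamma+\rho-1/k}. \tag{4.5}$$

When $\rho=\rho_1$ we use the first or the last row. There $\pi=1$, so the rewards are bounded if $\gamma=0$.

Finally, the sides of the large cubes tend to zero as $k\to\infty$. For each $k_1$, the complement of $\bigcup_{k\ge k_1}\Theta_k$ therefore has no point of density, and so it is a null set. Thus almost every $\theta$ belongs to infinitely many $\Theta_k$. The conclusion follows from (4.4) and (4.5). ■

**COROLLARY 4.1** (critical growth). *Let*

$$\gamma^*:=1-\rho=\min\Big\{\frac{\lambda d+s}{(1+\lambda)d+2s},\ \frac{\lambda d+(1-1/q)s}{(1+\lambda)d+s},\ 1-\frac1q\Big\}.$$

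(i) *If $\gamma<\gamma^*$, every model satisfying Assumptions 1.1 and 1.2 has a finite-state policy which is Cesàro ADOS, uniformly in $\theta$.*

(ii) *If $\gamma>\gamma^*$, there are such a model and an initial state for which every policy has $\limsup_N\mathscr L_N/N=\infty$ at almost every $\theta$.*

*Proof.* This is immediate from Theorems 4.1 and 4.2. ■

The first example below shows that "Cesàro" cannot be deleted from part (i) when $\gamma>0$.

**EXAMPLE 4.1.** Let $\gamma>0$ and $d=1$. Choose stages $n_1<n_2<\dots$ with $n_k^\gamma\ge4^k$. The state consists of a clock and a mark. At clock $n_k$ there are two actions, $a=\pm1$. The next mark $\xi$ is $1$ with probability $(1+2\theta)/4$ and $-1$ otherwise, and the reward is $n_k^\gamma a\xi$. All other stages are idle. Assumptions 1.1 and 1.2 hold for all $s$ and $q$.

Up to stage $n_k$, the likelihood ratio between $\theta=0$ and $\theta=1$ lies in $[3^{1-k},3^{k-1}]$. So the probabilities of a wrong action at stage $n_k$ under these two values add up to at least $3^{1-k}$. A wrong action has $\varphi=n_k^\gamma$. For every policy and an initial state $x$ with clock $0$,

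$$e_{n_k}(D,0,x)+e_{n_k}(D,1,x)\ge4^k3^{1-k}\to\infty.$$

Hence no policy is ADOS at both values.

**EXAMPLE 4.2** (queues under arbitrary load). Consider a discrete-time queueing network with finitely many actions, in which the queue lengths change by bounded amounts at each stage. Suppose that the transition probabilities are polynomials of bounded degree in a vector $\theta\in[0,1]^d$ of unknown arrival, service and routing probabilities. By Lagrange interpolation, $p_\theta(x,a)$ is a combination of finitely many probability vectors with fixed polynomial coefficients. Thus Assumption 1.1 holds for every $s$.

Let the reward be $-c(x)$, where the holding cost satisfies $|c(y)-c(x)|\le C(1+|x|)^{\kappa-1}$ for all possible transitions and some $\kappa\ge1$. As in [18], replace the reward by

$$\frac{\beta}{1-\beta}\big(c(x)-c(y)\big).$$

This adds $Ec(X_n)/(1-\beta)$ to both terms of $e_n$, so the losses are unchanged. The new reward satisfies Assumption 1.2 with $\gamma=\kappa-1$ and every $q$.

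Taking $s$ and $q$ large, we obtain for each $\varepsilon>0$ a finite-state policy with $\mathscr L_N=O(N^{\kappa-1/2+\varepsilon})$. In particular, a Cesàro ADOS policy exists whenever $\kappa<3/2$, even if no policy stabilizes the network. This covers priority assignment with linear holding costs, the application proposed at the end of [7].

## 5. Concluding remarks

Consistent estimators are the starting point in [7]. They play no part in the worst-case order of the cumulative loss under our assumptions: Theorem 4.1 does not use them, and the model of Theorem 4.2 has them. The exponent is governed by the cost of locating a favourable transition, which may be both distant and rare. The number $\lambda$ compares the discount on such a transition with the number of routes that must be tried, and $q$ limits how much reward it can carry.

Our setting is narrower than that of [7] in several respects. The action sets are finite, the parameter is finite-dimensional, and continuity is replaced by a uniform smoothness condition. Rewards which depend on $\theta$ without being observed are excluded. The policy uses the constants $s$, $q$ and $\gamma$. Each of its decisions is a finite computation, but we claim no efficiency for it.

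Several questions remain. We have not determined the logarithmic factor in Theorem 4.1, nor what happens at $\gamma=\gamma^*$. Theorem 4.2 concerns problem (B) only, and we give no lower bound for problem (A). Finally, Example 4.1 does not cover $\gamma=0$. In that case it would be of interest to combine the optimal cumulative rate with convergence of $e_n$ along all stages.
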